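# Exact Strong Consistency Rates for Delta Sequence Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract** Poniatowski and Weißbach bound the almost sure error of a delta sequence ratio, over intervals of measure at most $p_n$, by a multiple of $\sqrt{p_n\log(n)/n}$. We determine this multiple when the marks of the observations depend on time. The summands are assumed bounded and right continuous with polynomial bracketing numbers, and the estimated denominator must satisfy a negligibility condition. For every sequence with $p_n\to0$ and $np_n/\log n\to\infty$, the constant, finite or infinite, equals that of a Gaussian random walk. It is finite for all such sequences if and only if two conditions on the covariance hold. Either condition can fail under the hypotheses of the original theorem. For bounded nondecreasing summands we give an explicit formula for the constant, which needs no smoothness of the covariance.

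**Keywords** oscillation modulus · random measure · law of the logarithm · hazard rate · empirical process

**Mathematics Subject Classification** 60F15 · 62G20 · 60G57 · 62N02

## 1 Introduction

Many estimates of a cumulative function are averages of observations with estimated weights. A kernel estimate of the derivative depends on the increments of such an average over short intervals. The uniform error of these increments therefore governs its consistency (see e.g. [Weißbach(2006)]).

[Stute(1982)] found the exact size of this error for the empirical distribution function, and [Mason et al(1983)] treated the boundary ranges of the interval length. Exact laws followed for the Kaplan-Meier estimator [Deheuvels and Einmahl(2000)], for local empirical processes [Mason(2004)], and uniformly in the bandwidth [Varron(2008)]. In these results each observation acts at one point, so the covariance is locally that of a white noise. For wider function classes, [Einmahl and Mason(2005)] and [Giné and Koltchinskii(2006)] give rates up to constants, or in terms of expected empirical suprema. Comparisons with Gaussian suprema at a given sample size are due to [Chernozhukov et al(2016)] and [Tropp(2026)], among others.

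[Poniatowski and Weißbach], cited below as PW, let each observation carry a mark that changes with time. An observation then contributes a whole random function, and the covariance need not have any local limit. Their Theorem 1 states that, under their conditions (L1)–(L9), the constant $D$ in (2) below satisfies
$$D\le 2\Big(\sqrt{2(2\Delta_{max}M+\Psi(B))}+D_GM\Big).\tag{1}$$
Here $\Delta_{max}$ bounds the marks, $M$ bounds the reciprocal of the denominator, and $D_G$ bounds the normalized error of its estimate. Their variance estimate uses nonnegative increments. PW assume this when they discuss smoothing, but it is not among (L1)–(L9), and we show that without it $D$ may be infinite.

The aim of this paper is to replace (1) by an identity. For bounded summands, under the bracketing and denominator conditions of Section 3, Theorem 1 identifies $D$ for every sequence allowed by PW. It also gives a necessary and sufficient condition for their rate to hold along all these sequences. Theorem 2 gives a two-sided expansion for all interval lengths at once, and needs only a moment of order greater than two in place of boundedness. Theorem 3 evaluates $D$ explicitly for bounded nondecreasing summands. To our knowledge, neither an exact constant nor such a criterion was known for general time-dependent marks.

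## 2 Model and Notation

Let $\mathbf S_1,\mathbf S_2,\dots$ be i.i.d. random vectors with first coordinates $S_i^1$ and nonnegative *marks* $\Delta_i^x=\Delta^x(\mathbf S_i)$. Let $G_n$ estimate a function $G\ge0$. For $x\in[A,B]$ put
$$\Psi_n(x):=\frac1n\sum_{i=1}^n\frac{\mathbf 1_{\{S_i^1\le x\}}\Delta_i^x}{G_n(S_i^1)},\qquad Z_i(x):=\frac{\mathbf 1_{\{S_i^1\le x\}}\Delta_i^x}{G(S_i^1)},\qquad \Psi(x):=EZ(x),$$
where $Z=Z_1$ and the ratios are assumed to be well defined.

For a function $f$ and $J=[a,b]\subseteq[A,B]$ we write
$$f(J):=f(b)-f(a),\qquad [f]_p:=\sup_{\Psi(J)\le p}|f(J)|,\qquad \operatorname{osc}(f,I):=\sup_{x,y\in I}|f(x)-f(y)|.$$
A sequence $p_n>0$ is *admissible* if $p_n\to0$ and $np_n/\log n\to\infty$. This is condition (L9) of PW, and it includes no monotonicity. We study
$$\omega_n(p):=[\Psi_n-\Psi]_p,\qquad D:=\limsup_{n\to\infty}\frac{\omega_n(p_n)}{\sqrt{p_n\log(n)/n}}.\tag{2}$$

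Let $W,W_1,W_2,\dots$ be independent centered Gaussian processes with the covariance of $Z$. Define
$$\gamma(p):=E[W]_p,\qquad \sigma(p)^2:=\sup_{\Psi(J)\le p}\operatorname{Var}Z(J),\qquad \mu(p):=\sup_{\Psi(J)\le p}E|Z(J)|.$$
The envelope of the increments is $H:=\operatorname{osc}(Z,[A,B])$. The error of the denominator is
$$\eta_n:=\max\big\{|G(S_i^1)/G_n(S_i^1)-1| : i\le n,\ Z_i\text{ is not constant on }[A,B]\big\},$$
with $\max\emptyset=0$.

## 3 Local consistency for general marks

We use the following assumptions.

(A1) The paths of $Z$ are right continuous, and $\Psi$ is finite, continuous and strictly increasing on $[A,B]$.

(A2) There is a $\kappa<\infty$ such that, for each $\varepsilon\in(0,1/2]$, $[A,B]$ can be partitioned into at most $\varepsilon^{-\kappa}$ intervals $I$, possibly single points, with $E\operatorname{osc}(Z,I)^2\le\varepsilon^2$.

(A3) $H\le K$ for a constant $K$.

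(A4) Almost surely $\eta_n=O(\sqrt{\log(n)/n})$, and one of the following holds:

- (a) $G_n=G$.
- (b) $\mu(p)=o(\sqrt p)$ as $p\to0$.
- (c) $S_1^1$ has no atom in $[A,B]$, and $G_n=G$ on $(-\infty,a)$ whenever one of the first $n$ marks is not constant on $[a,B]\subseteq[A,B]$.

The second half of (c) is condition (L5) of PW. Their (L4) gives (A3) with $K=2\Delta_{max}M$. Their conditions also give the bound on $\eta_n$. Indeed, a nonconstant path has either $S_i^1\in[A,B]$, where $1/G\le M$ and (L7) bounds $|G_n-G|$, or $S_i^1<A$, where $G_n=G$ by (L5).

Condition (A2) is an addition to their list. It allows very rough paths, as the next lemma shows. By Dudley's theorem it also provides a version of $W$ that is bounded and uniformly continuous in its $L^2$ metric, and we use this version.

**Lemma 1** *Let $V$ be the supremum of $\sum_j|Z(x_{j+1})-Z(x_j)|^q$ over finite increasing sequences in $[A,B]$. Under (A1), condition (A2) holds if $EH^r<\infty$ and $EV^s<\infty$ for some $r>2$, $q\ge1$ and $s>0$.*

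**Theorem 1** *Assume (A1)–(A4).*

*(i) For every admissible sequence, $D$ and*
$$D_W:=\limsup_{n\to\infty}\frac{[W_1+\dots+W_n]_{p_n}}{\sqrt{np_n\log n}}$$
*are almost surely equal to the same constant in $[0,\infty]$.*

*(ii) $D$ is finite for every admissible sequence if and only if, as $p\to0$,*
$$\sigma(p)^2=O\Big(\frac{p\log(1/p)}{\log\log(1/p)}\Big)\qquad\text{and}\qquad\gamma(p)^2=O\big(p\log(1/p)\big).\tag{3}$$

*(iii) If $(p_n)$ is admissible and $\sigma(p_n)^2\log\log n=o(p_n\log n)$, then*
$$D=\limsup_{n\to\infty}\frac{\gamma(p_n)}{\sqrt{p_n\log n}}.$$

Thus, for a given sequence, $D$ depends only on the mean and covariance of $Z$. Neither condition in (3) implies the other (Section 5.3). We do not treat the exact constant for $np_n\sim c\log n$. There it is no longer the Gaussian one, even for the empirical distribution function [Mason et al(1983)].

The next result applies also when (3) fails. Since it holds for all $p$ simultaneously, $p$ may depend on the data.

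**Theorem 2** *Assume (A1), (A2) and $H\in L^r$ for some $r\in(2,\infty]$. Put $\ell_n:=n^{1/r-1/2}\log n$. There is a constant $C$ such that almost surely, for all large $n$ and all $p>0$,*
$$\big|\sqrt n\,\omega_n(p)-\gamma(p)\big|\le C\Big(\sigma(p)\sqrt{\log\log n}+\sqrt{\gamma(p)\ell_n}+(1+\eta_n)\ell_n+\sqrt n\,\eta_n\mu(p)\Big).$$

Lemma 1 is proved in Section A.3, Theorem 2 in Section A.4 and Theorem 1 in Section A.5. For part (i) of Theorem 1 we treat all sample sizes between $N$ and $N^2$ as coordinates of one random vector. This is why no regularity of $(p_n)$ is needed.

## 4 Local consistency for monotone marks

Suppose that $Z$ is nondecreasing and satisfies (A1) and (A3). Its increments then form a random measure of mass at most $K$ with atomless mean. We have $\mu(p)\le p$ and $\sigma(p)^2\le Kp$, and (A2) holds by Lemma 1.

Cut $[A,B]$ into consecutive closed intervals $I_1,\dots,I_m$ of $\Psi$-measure $p$, where the last may be shorter. Let
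$$s_j(p)^2:=\sup\{\operatorname{Var}Z(J): J=[a,b],\ a\in I_j,\ \Psi(J)\le p\}.$$
Arrange these numbers as $s_{(1)}\ge\dots\ge s_{(m)}$ and put
$$h(p):=\max_{1\le j\le m}s_{(j)}(p)\sqrt{2\log j}.$$

**Theorem 3** *Let $Z$ be nondecreasing and assume (A1) and (A3). Then, with an absolute constant $C$,*
$$|\gamma(p)-h(p)|\le C\sqrt{Kp}\qquad(p>0).\tag{4}$$
*Almost surely, uniformly in $\log(n)/n\le p\le1$,*
$$\frac{\omega_n(p)}{\sqrt{p\log(n)/n}}=\frac{h(p)}{\sqrt{p\log n}}+O\left(\sqrt{\frac{\log\log n}{\log n}}+\Big(\frac{\log n}{np}\Big)^{1/4}+\eta_n\sqrt{\frac{np}{\log n}}\right).\tag{5}$$
*If $(p_n)$ is admissible and $\eta_n=o(\sqrt{\log(n)/(np_n)})$ almost surely, then*
$$D=\limsup_{n\to\infty}\frac{h(p_n)}{\sqrt{p_n\log n}}\le\sqrt{2\alpha K},\qquad\text{where }\ \alpha:=\limsup_{n\to\infty}\frac{\log(1/p_n)}{\log n}\le1.\tag{6}$$

So the correlations between different intervals, on which nothing is assumed, do not affect $D$. The condition on $\eta_n$ is weaker than that of PW by almost a factor $p_n^{-1/2}$. With $K=2\Delta_{max}M$, the upper bound in (6) is less than half of (1), and it contains neither $\Psi(B)$ nor $D_G$. The empirical distribution function attains it, with $K=1$.

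For independent Gaussian variables, expressions like $h$ are known to give the expected maximum up to a constant factor (see e.g. [van Handel(2017)]). Section A.6 proves the additive estimate (4) for dependent increments.

## 5 Applications

### 5.1 Convergence of the empirical distribution and the cumulative hazard rate

Assume the conditions for (6), and let the marks be constant in $x$. Each path then moves by at most one jump. Hence $EZ(J)^2=\int_Jv\,d\Psi$ for a measurable $v$ with $0\le v\le K$. Let $\bar v$ be its essential supremum with respect to $d\Psi$.

Clearly $s_j^2\le\bar vp$. The averages of $v$ over the cells $I_j$ converge to $v$ in $L^1(d\Psi)$ as $p\to0$. So for each $u<\bar v$, a fraction of the cells that is bounded away from zero has $s_j^2\ge up-p^2$. It follows that $h(p)^2\sim2\bar vp\log(1/p)$ and
$$D=\sqrt{2\alpha\bar v}.$$

For the empirical distribution function $v=1$, so $D=\sqrt{2\alpha}$, in agreement with [Stute(1982)]. The bound of PW is $2\sqrt6$.

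In the left-truncated and right-censored model of PW, $\Psi$ is the cumulative hazard rate $\Lambda$ and $G$ is the continuous probability of being at risk. The uncensored observations have subdistribution $G\,d\Lambda$, so $v=1/G$. The Dvoretzky-Kiefer-Wolfowitz inequality gives $\eta_n=O(\sqrt{\log(n)/n})$. Hence $D=\sqrt{2\alpha M}$ with $M=\sup_{[A,B]}1/G$.

### 5.2 Convergence for marks that build up gradually

Take $[A,B]=[0,1]$, $G_n=G=1$, $S=S^1$ uniform on $(0,1)$, and
$$\Delta^x=\min\{1,(x-S)_+/S^c\},\qquad c>1.$$
Each path is Lipschitz continuous, and $K=1$. We claim that
$$D=\sqrt{2\alpha(1-1/c)}.$$

If $u+u^c=x$, then $\Psi'(x)=\int_u^xt^{-c}dt\in[2^{-c},1]$. Hence $I_j\subseteq[(j-1)p,2^cjp]$. Put $j_0=p^{1/c-1}$.

A path can move on $J=[a,b]$ only if $S\ge a/2$. For $\Psi(J)\le p$ this gives $Z(J)\le4^cp\,a^{-c}$, and so $s_j^2\le4^cp\,(j_0/(j-1))^c$. Thus $s_j^2=o(p)$ uniformly for $j>j_0\log(1/p)$.

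For $j\le j_0/\log(1/p)$, a path that starts in $I_j$ reaches one within time $o(p)$. Then $P(Z(I_j)=1)\ge p-o(p)$, so $s_j^2\sim p$ uniformly. Therefore $h(p)^2\sim2p\log j_0$, and the claim follows from (6).

Here $\sigma(p)^2\sim p$. So the largest local variance, which determines the constant in Section 5.1, does not determine it for time-dependent marks.

### 5.3 Failure of the rate for marks that are not monotone

Take $[A,B]=[0,1]$, $S^1=0$ and $G_n=G=1$. Both examples below have $\Psi(x)=2+x$ and satisfy all conditions of Theorem 1 of PW, with $\Delta_{max}=4$, $M=1$ and $D_G=0$.

First let $\Delta^x=2+x+\xi f(x)$, where $\xi$ is a symmetric random sign and $f(x)=\sqrt{x\log(e/x)}$. Since $f$ is concave and increasing, $\sigma(p)=f(p)$ and $\gamma(p)=\sqrt{2/\pi}f(p)$. Only the first condition in (3) fails. We have $\omega_n(p)=|n^{-1}\sum_{i\le n}\xi_i|f(p)$, so the rate of PW holds in probability. But $D=\infty$ for $p_n=n^{-1/2}$ by the law of the iterated logarithm.

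Next let $\rho$ be continuous and concave on $[0,\infty)$, increasing from $0$ to $1$, and regularly varying at $0$ with positive index. By Pólya's criterion there is a variable $\Theta$ with $E\cos(t\Theta)=1-\rho(|t|)$. With an independent uniform phase $\Phi$, put
$$\Delta^x=2+x+\cos(\Theta x+\Phi).$$
Then $\sigma(p)^2=\rho(p)$. Condition (A2) follows from
$$E\min(1,t^2\Theta^2)\le C\,E\Big(1-\frac{\sin t\Theta}{t\Theta}\Big)\le C\rho(t).$$

We have $\gamma(p)\sim\sqrt{2\rho(p)\log(1/p)}$. For the lower bound, concavity makes non-overlapping increments nonpositively correlated, and the Sudakov-Fernique inequality applies. For the upper bound, Dudley's inequality and regular variation bound the expected oscillation on two adjacent cells by $C\sqrt{\rho(p)}$. Gaussian concentration and a union bound over the cells then apply. For $p_n=n^{-\alpha}$ with $0<\alpha<1$, Theorem 2 gives
$$\omega_n(p_n)\sim\sqrt{2\rho(p_n)\log(1/p_n)/n}\qquad\text{a.s.}$$

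If $\rho(t)=t\sqrt{\log(1/t)}$ near zero, only the second condition in (3) fails. If $\rho(t)=\min(1,ct)$, then $D=\sqrt{2\alpha c}$. So even a finite $D$ can exceed (1) by any factor.

## A Proofs

The constants $C$ are absolute in Sections A.1 and A.2 and in the proof of (4). Elsewhere they may depend on the model, but not on $n$, $k$ or $p$.

### A.1 Known inequalities

Bernstein's inequality states that a sum of independent centered variables bounded by $b$, with total variance $v$, exceeds $\sqrt{2vt}+bt$ in absolute value with probability at most $2e^{-t}$. For independent $\xi_i\in[0,b]$ it follows that
$$P\Big(\sum\xi_i>2\sum E\xi_i+2bt\Big)\le2e^{-t}.\tag{7}$$

Let $\|\cdot\|$ be the maximum norm on $\mathbb R^N$. Let $X=\sum X_i$ be a finite sum of independent centered vectors with $\|X_i\|\le b$, and let $\tau^2$ be the largest variance of a coordinate of $X$. By [Klein and Rio(2005)], Theorems 1.1 and 1.2,
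$$P\big(\big|\|X\|-E\|X\|\big|\ge u\big)\le2\exp\Big(-\frac{u^2}{2\tau^2+4bE\|X\|+3bu}\Big).\tag{8}$$

We use three facts about separable centered Gaussian processes [Giné and Nickl(2016), Chapter 2].

- *Concentration.* A finite supremum differs from its mean by more than $u$ with probability at most $2e^{-u^2/(2\tau^2)}$, where $\tau^2$ is the supremum of the variances.
- *Dudley's inequality.* The expected supremum of the increments over pairs at $L^2$ distance at most $\varepsilon$ is at most $C\int_0^\varepsilon\sqrt{\log 2N(u)}\,du$, where $N(u)$ is the covering number.
- *Sudakov-Fernique inequality.* Increasing all $L^2$ distances does not decrease the expected maximum.

### A.2 Comparison with a Gaussian vector

The following lemma is a tool, and we claim no novelty for it. The proof is Lindeberg's replacement for a smoothed maximum, as in [Chatterjee(2005)] and [Chernozhukov et al(2016)], with a slightly rescaled Gaussian vector. An upper bound similar to the one in (9) is in [Tropp(2026)].

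**Lemma 2** *There is an absolute constant $c_0>0$ with the following property. Let $X$ be as in (8), and let $Y$ be centered Gaussian with the same covariance. For $1<\lambda\le2$ and $y,\delta\ge0$ put $\beta=c_0(\lambda-1)/b$ and $\mathcal E=\beta^{-1}\log(1+2Ne^{-\beta\delta})$. Then*
$$E(y\vee\|X\|)\le E\big(y\vee(\lambda\|Y\|+\delta)\big)+\mathcal E,\qquad E(y\vee\lambda^{-1}\|Y\|)\le E\big(y\vee(\|X\|+\delta)\big)+\mathcal E.$$

*Proof* The function $F(x)=\beta^{-1}\log\big(e^{\beta y}+\sum_j(e^{\beta x_j}+e^{-\beta x_j})\big)$ satisfies
$$y\vee\|x\|\le F(x)\le\big(y\vee(\|x\|+\delta)\big)+\mathcal E.$$
Let $Y_i$ be independent centered Gaussian vectors with the covariances of the $X_i$. By successive replacement it suffices to show, for every $x$ and $i$,
$$EF(x+Y_i/\lambda)\le EF(x+X_i)\le EF(x+\lambda Y_i).$$

Let $\pi_a$ be the $2N+1$ terms in the logarithm, normalized to have sum one. Let $f_a(u)\in\{0,\pm\beta u_j\}$ be the corresponding linear forms, and $\bar f_a=f_a-\sum_{a'}\pi_{a'}f_{a'}$. Put $\phi(z)=e^z-1-z\ge0$. For a centered vector $\xi$,
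$$\beta\big(EF(x+\xi)-F(x)\big)=E\log(1+\Gamma),\qquad\Gamma:=\sum_a\pi_a\phi(\bar f_a(\xi)).$$

Let $\varepsilon=\beta b\le1$. For $\xi=X_i$, the variable $z=\bar f_a(\xi)$ is bounded by $2\varepsilon$. For $\xi=tY_i$ with $0<t\le2$, it is centered Gaussian with standard deviation at most $4\varepsilon$. We have $|\phi(z)-z^2/2|\le|z|^3e^{|z|}$ and $\phi(z)^2\le z^4e^{2|z|}$. So in both cases, with an absolute $c\ge1$,
$$E|\phi(z)-z^2/2|+E\phi(z)^2\le c\varepsilon Ez^2.$$
Now $\Gamma-\Gamma^2/2\le\log(1+\Gamma)\le\Gamma$ and $\Gamma^2\le\sum_a\pi_a\phi(\bar f_a(\xi))^2$. Hence
$$\big|E\log(1+\Gamma)-Q(\xi)/2\big|\le c\varepsilon Q(\xi),\qquad Q(\xi):=\sum_a\pi_aE\bar f_a(\xi)^2.$$
Since $Q(tY_i)=t^2Q(X_i)$, both inequalities follow if $\lambda^2(1-2c\varepsilon)\ge1+2c\varepsilon$. This holds for $c_0=1/(4c)$, because then $\lambda=1+4c\varepsilon\le2$. □

Put $g=E\|Y\|$ and $L=\log(1+2N)$. The choice $y=\delta=0$ and $\lambda-1=\min(1,\sqrt{bL/g})$ gives $|E\|X\|-g|\le C(\sqrt{gbL}+bL)$. Together with (8), with probability at least $1-2e^{-t}$,
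$$\big|\|X\|-g\big|\le C\big(\tau\sqrt t+\sqrt{gb(L+t)}+b(L+t)\big).\tag{9}$$

### A.3 Reduction to finitely many intervals

*Proof of Lemma 1* Let $v(x)$ be defined as $V$, but on $[A,x]$. Then $|Z(y)-Z(x)|^q\le v(y)-v(x)$ for $x<y$. The function $f(x)=E(v(x)/(1+V))$ is nondecreasing with values in $[0,1]$. For $0<\delta<1$, the sets $I=\{(j-1)\delta\le f<j\delta\}$ form a partition into at most $1+1/\delta$ intervals.

Monotone convergence gives $E(\operatorname{osc}(Z,I)^q/(1+V))\le\delta$. By Markov's inequality,
$$P\big(\operatorname{osc}(Z,I)^q>\delta^{1/3}\big)\le\delta^{1/3}+P(1+V>\delta^{-1/3})\le\delta^{1/3}+C\delta^{s/3}.$$
Hölder's inequality and $EH^r<\infty$ now give $E\operatorname{osc}(Z,I)^2\le C\delta^c$ for some $c>0$. This implies (A2). □

For the rest of this section assume the conditions of Theorem 2. Let $K$ bound the $L^r$ norm of $H$, and put
$$K_k:=K2^{k/r},\qquad T_n:=\sum_{i\le n}(Z_i-\Psi),\qquad U_n:=\sum_{i\le n}W_i.$$
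Since $\sum_k2^kP(H>K_k)<\infty$, almost surely the first $2^k$ envelopes are at most $K_k$ for all large $k$.

Take the partition in (A2) for $\varepsilon=8^{-k}$. Call two intervals equivalent if their left endpoints lie in the same cell and their right endpoints lie in the same cell. Choose one representative of each class, and let $\mathcal J_k$ be the set of representatives. Then $\log|\mathcal J_k|\le Ck$.

Let $\mathcal J_k(p)$ consist of the representatives whose class contains an interval with $\Psi(J)\le p$. These families increase with $p$. Define $[f]_{k,p}$, $\gamma_k(p)$, $\sigma_k(p)$ and $\mu_k(p)$ as in Section 2, with maxima over $\mathcal J_k(p)$. Then
$$\big|[f]_p-[f]_{k,p}\big|\le2\max_I\operatorname{osc}(f,I),$$
where $I$ runs through the cells.

Dudley's inequality gives $E\max_I\operatorname{osc}(W,I)\le C8^{-k}\sqrt k$. Hence, for large $k$ and all $p$,
$$|\gamma_k(p)-\gamma(p)|+|\sigma_k(p)-\sigma(p)|+|\mu_k(p)-\mu(p)|\le4^{-k}.\tag{10}$$
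It also follows that $\sum_k\sum_{n\le2^k}E\max_I\operatorname{osc}(U_n,I)<\infty$.

Apply (7) with $t=Ck$ to the variables $\operatorname{osc}(Z_i,I)\wedge K_k$. By a union bound and the Borel-Cantelli lemma, $\max_I\sum_{i\le2^k}\operatorname{osc}(Z_i,I)\le CK_kk$ eventually. Moreover $\operatorname{osc}(\Psi,I)\le8^{-k}$. So almost surely, for large $k$, all $n\le2^k$ and all $p$,
$$\big|[T_n]_p-[T_n]_{k,p}\big|\le CK_kk,\qquad\big|[U_n]_p-[U_n]_{k,p}\big|\le1.\tag{11}$$

Next apply (7) to $|Z_i(J)|\wedge K_k$, for all $J\in\mathcal J_k$ and $n\le2^k$. With (10) and the bound on the oscillations, eventually
$$\sup_{\Psi(J)\le p}\sum_{i\le n}|Z_i(J)|\le2n\mu(p)+CK_kk.$$
The denominator enters through the identity
$$n(\Psi_n-\Psi)(J)-T_n(J)=\sum_{i\le n}\Big(\frac{G(S_i^1)}{G_n(S_i^1)}-1\Big)Z_i(J).\tag{12}$$
Thus, in the same range as (11),
$$\big|n\omega_n(p)-[T_n]_p\big|\le\eta_n\big(2n\mu(p)+CK_kk\big).\tag{13}$$

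### A.4 Expansion for all interval lengths

We prove Theorem 2. Let $2^{k-1}<n\le2^k$, so that $K_kk\asymp\sqrt n\,\ell_n$. By (10), (11) and (13), it suffices to show that almost surely, for large $k$ and all such $n$ and all $p$,
$$\big|n^{-1/2}[T_n]_{k,p}-\gamma_k(p)\big|\le C\big(\sigma_k(p)\sqrt{\log k}+\sqrt{\gamma_k(p)\ell_n}+\ell_n\big).\tag{14}$$

First we truncate if $r<\infty$. Replace $Z$ by $Z\mathbf 1_{\{H\le K_k\}}$, recenter, and keep the families $\mathcal J_k(p)$. For $j=1,2$ we have $E(H^j;H>K_k)\le K_k^j2^{-k}$. So $T_n(J)$ eventually changes by at most $K_k$, and $\sigma_k(p)$ by at most $K_k2^{-k/2}$. Couple the two Gaussian vectors with the joint covariance of $Z$ and its truncation. This shows that $\gamma_k(p)$ changes by at most $CK_k2^{-k/2}\sqrt k$. These changes are absorbed in (14), so we may assume $H\le K_k$.

Second we group the values of $p$, a form of the slicing in [Giné and Koltchinskii(2006)]. Let $s=s(p)$ be the least integer power of two that is at least $\sigma_k(p)\vee2^{-k}$. It takes $O(k)$ values, and $\gamma_k(p)\le Cs\sqrt k$. Call $(s,\lfloor\gamma_k(p)/s\rfloor)$ the type of $p$. There are $O(k^{3/2})$ types. The families $\mathcal J_k(p)$ are nested subsets of a finite set, so each type has a smallest and a largest family.

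Apply (9) with $t=4\log k$ to these extreme families, at the $O(k)$ sample sizes
$$m=2^{k-1}+j\lceil2^k/k\rceil\le2^k,\qquad j\ge0.$$
The total failure probability is $O(k^{-3/2})$, which is summable. Every family lies between the two extreme families of its type, and $\gamma_k$ varies by less than $s$ within a type. So (14) holds at these sample sizes for all $p$.

Third we fill the gaps. Let $m\le n$ be the last such sample size, so that $n-m\le2^k/k$. Use Bernstein's inequality with $t=Ck$ and a union bound over $n$ and $J\in\mathcal J_k$. Eventually, for all $p$,
$$[T_n-T_m]_{k,p}\le C\big(s\sqrt{(n-m)k}+K_kk\big)\le C\sqrt n\,(s+\ell_n).$$
Also $(\sqrt n-\sqrt m)\gamma_k(p)\le C\sqrt n\,s$. This proves (14). □

### A.5 The constant and its finiteness

We prove Theorem 1 in five steps. Here $r=\infty$. Put $d_n=\sqrt{np_n\log n}$, so that $d_n/\log n\to\infty$. By Kolmogorov's zero-one law, $D_W$ and $D^*:=\limsup[T_n]_{p_n}/d_n$ are almost surely constant.

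*Step 1: $D=D^*$.* This is clear under (A4)(a), and it follows from (13) under (A4)(b).

Under (A4)(c), let $x_n$ be the infimum of the $a\in[A,B]$ such that the first $n$ marks are constant on $[a,B]$. Observations with $S_i^1<x_n$ do not contribute to (12). Indeed, $G_n(S_i^1)=G(S_i^1)$ if $x_n>A$, and $Z_i$ is constant if $x_n=A$. Almost surely at most one observation has $S_i^1=x_n$. The remaining paths vanish on $[A,x_n]$, and all $n$ paths are nondecreasing on $[x_n,B]$. For $\Psi(J)\le p$, the absolute value of (12) is therefore at most
$$\eta_n\Big(K+\sum_{i\le n}Z_i(J\cap[x_n,B])\Big)\le\eta_n\big(K+np+[T_n]_p\big).$$
Since $\eta_n\to0$ and $\eta_nnp_n=o(d_n)$, we get $D=D^*$.

*Step 2: large variances.* Suppose that $n\sigma(p_n)^2/d_n^2$ is unbounded. Along a subsequence there are intervals with $\Psi(J_n)\le p_n$ and $\operatorname{Var}T_n(J_n)/d_n^2\to\infty$. The summands are bounded, so the central limit theorem gives $|T_n(J_n)|/d_n\to\infty$ in probability. The same holds for $U_n$. Hence $D^*=D_W=\infty$. In Steps 3 and 4 we may thus assume $n\sigma(p_n)^2\le Cd_n^2$.

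*Step 3: independent blocks.* Let $n_l=2^{2^l}$ and $k=2^{l+1}$, so that $n_{l+1}=2^k$. Define
$$R_l:=\max_{n_l<n\le n_{l+1}}\frac{[T_n-T_{n_{l-1}}]_{k,p_n}}{d_n},$$
and define $R_l'$ in the same way from $U$. In this block $\log n\asymp k$ and $n_{l-1}\le\sqrt n$. Bernstein's inequality with $t=Ck$ and (10) give, eventually,
$$[T_{n_{l-1}}]_{k,p_n}\le C\big(d_nn^{-1/4}\sqrt k+k\big)=o(d_n).$$
The Gaussian tail bound gives the same for $U$. With (11) we obtain $D^*=\limsup R_l$ and $D_W=\limsup R_l'$.

It suffices to compare these upper limits along even $l$ and along odd $l$. From now on $l$ runs through one parity class. The $R_l$ are then independent, and so are the $R_l'$, so both upper limits are constant. We claim that
$$\limsup_lR_l=\lim_{m\to\infty}E\sup_{l\ge m}R_l,\tag{15}$$
and likewise for $R'_l$.

If one of the expectations is finite, (15) follows by dominated convergence. Otherwise fix $m$. The variable $\max_{m\le l\le m'}R_l$ has the form $\|X\|$ in (8), with $b$ and $\tau$ bounded uniformly in $m'$. Its mean tends to infinity with $m'$. By (8) it tends to infinity in probability, so both sides of (15) are infinite. For $R_l'$ use Gaussian concentration in place of (8).

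*Step 4: replacement of the blocks.* The variable $R_l$ is the maximum norm of the sum of the independent vectors
$$\Big(\mathbf 1_{\{i\le n\}}\frac{Z_i(J)-\Psi(J)}{d_n}\Big)_{n_l<n\le n_{l+1},\ J\in\mathcal J_k(p_n)},\qquad n_{l-1}<i\le n_{l+1},$$
and $R_l'$ is the norm of the corresponding Gaussian vector. Here $\log N=O(k)$ and $b=o(1/k)$. For fixed $\lambda\in(1,2]$ and $\delta>0$, the remainder $\mathcal E_l$ in Lemma 2 is therefore at most $e^{-k}$ for large $l$.

Take the sequences $(R_l)$ and $(R_l')$ independent of each other. In a maximum over finitely many blocks, replace one block at a time. To do so, apply Lemma 2 conditionally, with $y$ equal to the maximum of the other entries. Monotone convergence then gives
$$E\sup_{l\ge m}R_l\le\lambda E\sup_{l\ge m}R_l'+\delta+\sum_{l\ge m}\mathcal E_l,\qquad\lambda^{-1}E\sup_{l\ge m}R_l'\le E\sup_{l\ge m}R_l+\delta+\sum_{l\ge m}\mathcal E_l.$$
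Let $m\to\infty$, and then $\delta\to0$ and $\lambda\to1$. By (15), $D^*=D_W$, which proves (i).

*Step 5: the criterion.* By Step 1 we may take $G_n=G$. For admissible sequences $\ell_n=o(\sqrt{p_n\log n})$, so Theorem 2 gives (iii).

Assume (3). Eventually $p_n\ge1/n$, and $u/\log u$ increases for $u\ge e$. Hence $\sigma(p_n)^2\log\log n$ and $\gamma(p_n)^2$ are both $O(p_n\log n)$. Theorem 2 gives $D<\infty$.

Suppose that the first condition in (3) fails. Choose $q_j\downarrow0$ with
$$\frac{\sigma(q_j)^2\log\log(1/q_j)}{q_j\log(1/q_j)}\to\infty.$$
Put $m_j=\lceil q_j^{-2}\rceil$, and pass to a subsequence with $m_{j+1}>m_j^2$. Let $p_n=q_j$ for $m_j\le n<m_{j+1}$. Then $p_n\ge n^{-1/2}$, so the sequence is admissible.

Choose $J_j$ with $\Psi(J_j)\le q_j$ such that $Z(J_j)$ has standard deviation at least $\sigma(q_j)/2$. Put $\nu_j=\lfloor\log_2m_j\rfloor$. The increments $(U_{2n}-U_n)(J_j)$ for $n=2^im_j$, $0\le i<\nu_j$, are independent. With probability tending to one, one of them exceeds $\sqrt{\log\nu_j}$ times its standard deviation. On this event some $n\in[m_j,m_j^2]$ satisfies
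$$|U_n(J_j)|\ge\tfrac16\sigma(q_j)\sqrt{n\log\nu_j}.$$
For large $j$ we have $\log n\le5\log(1/q_j)$ in this range, and $\log\nu_j\sim\log\log(1/q_j)$. So $D_W=\infty$, and $D=\infty$ by (i).

Finally suppose that the first condition holds and that $D<\infty$ for $p_n=n^{-1/2}$. Theorem 2 gives
$$\tfrac12\gamma(p_n)\le\sqrt n\,\omega_n(p_n)+O(\sqrt{p_n\log n})=O\big(\sqrt{p_n\log(1/p_n)}\big).$$
Since $\gamma$ is nondecreasing and $p_{n+1}/p_n\to1$, the second condition in (3) follows. This proves (ii). □

### A.6 Monotone marks

We prove Theorem 3, beginning with the upper bound in (4).

Let $Y_j$ be the supremum of $|W(J)|$ over the intervals that define $s_{(j)}$. These lie in the union of two adjacent cells, and $\operatorname{Var}W(J)\le K\Psi(J)$ for every $J$. So Dudley's inequality gives $EY_j\le C\sqrt{Kp}$. We have $h\ge s_{(j)}\sqrt{2\log j}$ and $\sqrt{Kp}\ge s_{(j)}$. For $y\ge1$, Gaussian concentration yields
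$$P\big(Y_j>h+(C+y)\sqrt{Kp}\big)\le2e^{-(\sqrt{2\log j}+y)^2/2}\le2j^{-1}e^{-\sqrt{2\log j}}e^{-y^2/2}.$$
The series $\sum_jj^{-1}e^{-\sqrt{2\log j}}$ converges. Summing over $j$ and integrating over $y$ gives $\gamma(p)\le h(p)+C\sqrt{Kp}$.

For the lower bound we may assume $h>0$. Let $j\ge2$ attain the maximum that defines $h$, and let $0<s<s_{(j)}$. From each of $j$ different cells choose an interval that starts there, has measure at most $p$, and has $\operatorname{Var}Z(J)\ge s^2$. Keep those whose cell numbers have the more frequent parity. At least $j/2$ intervals remain, and their interiors are disjoint.

For each remaining $J$, the bound on the total mass gives
$$\sum_{J'}E\big(Z(J)Z(J')\big)\le K\,EZ(J)\le Kp,$$
where $J'$ runs through the remaining intervals and all terms are nonnegative. Put
$$\chi=Kp/s^2\ge1,\qquad\theta=(1+\log j)^{-1/2}.$$
Each $J$ has at most $\chi/\theta$ partners $J'$ with $E(Z(J)Z(J'))>\theta s^2$. Greedy selection gives $N\ge j\theta/(4\chi)$ intervals, no two of which are partners. Their means are nonnegative, so their pairwise covariances are at most $\theta s^2$. Hence
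$$E\big(W(J)-W(J')\big)^2\ge2(1-\theta)s^2\qquad(J\ne J').$$

The expected maximum of $N$ independent standard normal variables is at least $(\sqrt{2\log N}-C)_+$. The Sudakov-Fernique inequality therefore gives
$$\gamma(p)\ge(1-\theta)s\sqrt{2\log N}-Cs\ge(1-\theta)s\sqrt{2\log(j\theta)}-s\sqrt{2\log(4\chi)}-Cs.$$
The choice of $\theta$ ensures that $j\theta\ge1$ and
$$\theta\sqrt{2\log j}\le\sqrt2,\qquad\sqrt{2\log j}-\sqrt{2\log(j\theta)}\le\frac{\log(1+\log j)}{\sqrt{2\log j}}\le1.$$
Moreover, $s\sqrt{2\log(4\chi)}=\sqrt{Kp}\sqrt{2\log(4\chi)/\chi}\le C\sqrt{Kp}$. Thus $\gamma(p)\ge s\sqrt{2\log j}-C\sqrt{Kp}$. Letting $s\uparrow s_{(j)}$ proves (4).

Finally,
$$h(p)^2\le2Kp\log\big\lceil(\Psi(B)-\Psi(A))/p\big\rceil.\tag{16}$$
In particular $\gamma(p)\le C\sqrt{p\log n}$ for $\log(n)/n\le p\le1$. Insert this, (4), $\sigma(p)^2\le Kp$ and $\mu(p)\le p$ into Theorem 2 with $r=\infty$, and divide by $\sqrt{p\log n}$. This gives (5). Under the conditions for (6), the remainder in (5) tends to zero at $p=p_n$, and the upper bound in (6) follows from (16). □
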